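# Strengthening an Instrument Using the Observed Treatments: Validity, Information Bounds, and Efficient Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak instrumental variable (IV) is often strengthened in the design stage of a matched study, with the aim of a large effective sample size, sample size × (compliance rate)². Compliance is unknown, so designs are tuned on the observed treatments. The theory behind the subsequent analysis assumes that the design never sees them. We determine which uses of the treatments are harmless and how much strength they can buy. We assume a valid IV, a binary treatment, exact stratification on covariates, and a constant effect with i.i.d. errors. A design may select and weight subjects using the treatments, but not the outcomes.

First, with normal errors of known variance, the usual one-sided test keeps its finite-sample level under arbitrary treatment–outcome confounding if and only if the design satisfies a fixed-point condition. Choosing among distinct designs by estimated effective sample size always violates it.

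Second, the effective sample size of every design satisfying the condition is at most the Kullback–Leibler information that the treatments carry against an irrelevant IV. For a weak IV whose first stage varies over many independent sites, with few strata and a non-vanishing learnable share of that variation, a weighted sequential design is asymptotically optimal. Permutation tests remain exact after it.

Third, in a model with many large sites and a weak IV, we find the sharp bound when validity is required only asymptotically, together with randomized designs that approach it.

## 1 Introduction

### 1.1 Strengthened IVs in matched observational studies

An instrumental variable pushes some subjects toward a treatment and has no other connection with the outcome. Baiocchi et al. (2010) studied premature infants, using as the IV a mother's extra travel time to a high-level neonatal intensive care unit. Mothers with similar covariates and different travel times were paired. By giving up half of the mothers, the investigators obtained pairs in which travel time had much more influence on the place of delivery. The attraction of such a design is that it is completed without the outcomes and then analyzed as a simple encouragement experiment.

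Heng et al. (2019), following Ertefaie et al. (2018), examined when this exchange of subjects for strength pays. For a valid IV they arrived at the criterion

$$\text{effective sample size}=\text{number of pairs}\times(\text{compliance rate})^2 .$$

They also derived a normal pivot for the Wald estimator after any matching algorithm that uses only the covariates and the IV. Their study of hidden bias has since been extended by Heng et al. (2024). Our subject is the step that comes before hidden bias is considered: building the strongest design from an IV that is valid.

### 1.2 Estimated compliance and problems with using it in the design

The criterion and the pivot do not fit together. The criterion requires compliance rates, which are estimated from the treatments. The pivot requires a design that has not seen the treatments. Practice follows the criterion: Keele and Morgan (2016) compare matches by weak-instrument tests, and the `nearfar` software (Rigdon et al., 2018) optimizes a first-stage statistic. An IV is needed because treatment is correlated with the outcome error, so a designer who sees the treatments is not entirely blind to the outcomes.

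The danger is known. Abadie et al. (2024) show that selecting subgroups by their estimated first stage invalidates the usual inference. Remedies include sample splitting (Angrist and Krueger, 1995), cross-fitting (Coussens and Spiess, 2021), and leave-one-out fitting (Angrist et al., 1999), the last of which needs a variance correction when instruments are many (Chao et al., 2012). The tests of Kleibergen (2002) and Moreira (2003) use the outcomes in estimating the first stage.

Each of these works analyzes particular procedures. To our knowledge, none describes all outcome-blind designs after which the ordinary analysis is valid, or bounds the strength that such designs can achieve.

### 1.3 Learning who complies is useful, but it is not free

We answer three questions, within the constant-effect model of Section 2.

1. *Which designs are valid?* Theorem 1 gives a necessary and sufficient condition. With normal errors, controlling the level at the single critical value 1.645 already forces the entire null distribution to be exact. The valid designs include sequential ones and also designs that cannot be carried out in any order.
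2. *How strong can a valid design be?* Theorem 2 bounds all of them in finite samples. When treatment probabilities are near one half, each nat of information about the first stage contained in the treatments costs at least about one perfectly compliant pair. Theorem 3 shows that a weighted sequential design attains the bound for weak IVs with many independent sites, under conditions given there.
3. *What changes if validity is only asymptotic?* Theorem 4 gives the sharp limits under both requirements in a model with many large sites.

Several ideas are borrowed. The fixed-point condition is the "logical consistency" of Baumeler and Wolf (2016a,b), who introduced it for physical processes without a causal order. Its equivalence with level control is new, as far as we know. A related sufficient condition for preserving Gaussian laws appears in Üstünel and Zakai (1995). The validity of sequential selection goes back to Doob (1936), and sequentially learned weights are used by Luedtke and van der Laan (2016). The link between sequential prediction error and mutual information is due to Duncan (1970). The variance functional in Theorem 4 occurs in Stein (1981), and Zhang (2005) gives related information bounds for a fixed function applied to each unit. Our bounds cover arbitrary functions of all the treatments.

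## 2 Review: IV designs and the effective sample size

### 2.1 The outcome model

Subject $n=1,\dots,N$ has covariates $\mathbf X_n$, an IV dose $\widetilde Z_n$, a treatment $D_n\in\{0,1\}$ and an outcome $R_n$. We condition on the covariates and doses throughout. Subjects with equal covariates form a stratum. There are $S$ strata, not all of them singletons. As in Heng et al. (2019),

$$R_n=\beta D_n+f(\mathbf X_n)+\epsilon_n ,\tag{1}$$

with $f$ unknown.

A *population* is a law under which the pairs $(D_n,\epsilon_n)$ are independent across $n$ and every $\epsilon_n$ has the same distribution $F$. The common $F$ expresses the validity of the IV. The dependence between $D_n$ and $\epsilon_n$ is unrestricted and may vary with $n$, as the covariates and doses do. The *first stage* is the vector $p$ with $p_n=P(D_n=1)$. Whenever a normal reference distribution is used, the error variance is known and scaled to one.

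### 2.2 Designs that may use the treatments

**Definition 1 (A design).** A *score vector* is a $w\in\mathbb R^N$ that sums to zero in each stratum and has $\|w\|=1$. A *design* chooses one of finitely many score vectors, using the covariates, the doses, the treatments $D$ and independent random numbers. We write $W(w\mid d)$ for the probability of choosing $w$ when $D=d$.

The estimator is $\widehat\beta=w\cdot R/w\cdot D$. Inference rests on the pivot

$$T=w\cdot(R-\beta D)=w\cdot\epsilon .$$

A design with $I$ matched pairs gives the scores $(2I)^{-1/2}$, $-(2I)^{-1/2}$ and $0$ to encouraged, control and discarded subjects. Then $\widehat\beta$ is the Wald estimator and $T$ is the pivot of Heng et al. (2019). Moreover $2(w\cdot p)^2=I\iota^2$, where the compliance rate $\iota$ is the average encouraged-minus-control difference in $p$. General scores also allow weighted pairs and larger matched sets.

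A design has a *fixed score list* if the multiset of scores in each stratum is not random. It is *sequential* if subjects are processed one at a time, and both the next subject and that subject's score are chosen using only the treatments of subjects already processed.

We describe uncertainty about the first stage by a distribution $\Pi$ for $p$. It may be a prior, or it may describe actual variation among regions or physicians. Validity will never depend on $\Pi$.

**Definition 2 (Effective sample size).** Draw $p$ from $\Pi$, then $D$, then $w$. The effective sample size of the design is

$$\mathrm{ESS}=2\{\mathbb E(w\cdot p)\}^2 .$$

For a fixed number $I$ of pairs, this is $I\times(\text{expected compliance rate})^2$.

## 3 What constitutes a valid design when the treatments are used?

### 3.1 A necessary and sufficient condition

Write $\mathrm{Ber}(d;q)=dq+(1-d)(1-q)$.

**Theorem 1 (A fixed-point principle).** *Let $z$ be a rational number that is not an integer, such as $1.645$. For any design, the following are equivalent.*

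*(S1) $P(T\ge z)\le 1-\Phi(z)$ in every population with standard normal errors.*

*(S2) $T\sim\mathcal N(0,1)$ in every population with standard normal errors.*

*(S3) For all functions $q_1,\dots,q_N:\mathbb R\to[0,1]$,*

$$\sum_{d,w}W(w\mid d)\prod_{n=1}^N \mathrm{Ber}\{d_n;q_n(w_n)\}=1. \tag{2}$$

*(S4) Equation (2) holds for all $q_1,\dots,q_N:\mathbb R\to\{0,1\}$. For a nonrandomized design, this says that the system $d_n=q_n\{w_n(d)\}$, $n=1,\dots,N$, always has exactly one solution $d$.*

*Suppose these conditions hold and the score list is fixed. Then, for every $F$ and every population, the errors listed by stratum and score, with ties broken at random, are i.i.d. from $F$.*

We call such a design *exact*. By the last statement, an exact design with a fixed score list can be followed by any permutation or rank test, as though the scores had been assigned in advance. All proofs are in Supplementary Material B.

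To interpret (S4), imagine that each subject's treatment could react to the score the subject receives. An exact design is one for which this feedback never produces a contradiction or an ambiguity. Every sequential design is exact, because for fixed random numbers the equations can be solved one at a time.

The reason that (S1) is so demanding is that the rejection probability is affine in each subject's confounding. If some pattern of weak confounding makes the test conservative, reversing some of its signs makes the test liberal.

**Remark 1.** The necessity of (S3) uses only arbitrarily weak confounding and an open set of first stages. When doses are distinct within strata, excluding defiers therefore does not enlarge the class of valid designs. Supplementary Material A.1 gives details and treats tied doses.

### 3.2 Two consequences and an example

**Corollary 1.** *(i) In an exact design, the law of $w_n$ given $D=d$ does not depend on $d_n$.*

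*(ii) Fix two or more score vectors, not all equal up to sign. A design that picks one with the largest estimated effective sample size $2(w\cdot D)^2$ is not exact.*

Part (i) gives $\mathbb E(w\cdot D)=\mathbb E(w\cdot p)$. With normal errors, the statistic $w\cdot(R-\beta_0D)$ of an exact design therefore has squared mean $(\beta-\beta_0)^2\,\mathrm{ESS}/2$.

One might expect every exact design to be sequential. The next example adapts a process of Araújo and Feix described in Baumeler and Wolf (2016a).

**Example 1 (A nonsequential design can be stronger).** One pair is to be formed from five subjects in one stratum. Subject 5 is encouraged. If $D_1=D_2=D_3$, the control is subject 4. Otherwise it is the unique $i\in\{1,2,3\}$ with $(D_{i+1},D_{i+2})=(0,1)$, indices being taken modulo 3. This design is exact.

Let $p_4=p_5=1$, and let $(p_1,p_2,p_3)$ be a random permutation of $(1,0,0)$. The design then has compliance rate 1. Every sequential design forming one pair has expected compliance rate at most $2/3$. See Supplementary Material A.2.

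## 4 How strong can an exact design be?

### 4.1 An information bound

Suppose that under $\Pi$ all $p_n$ lie in a closed interval $J\subseteq[0,1]$ of length $|J|$. Let $\underline v$ and $\overline v$ be the minimum and maximum of $x(1-x)$ on $J$.

Let $Q$ be the marginal law of $D$. Let $\pi_n$ be the average of $\mathbb E p_k$ over the stratum of $n$, and let $P_\pi$ be the law of independent Bernoulli$(\pi_n)$ treatments. Under $P_\pi$ the IV is irrelevant. Using natural logarithms, define

$$\mathcal I=\mathrm{KL}(Q\,\|\,P_\pi)=\sum_n\mathbb E\,\mathrm{kl}(p_n\|\pi_n)-\mathrm{MI}(p;D).$$

Here $\mathrm{kl}$ is the divergence between Bernoulli laws and $\mathrm{MI}$ is mutual information.

**Theorem 2 (The information bound).** *For every $N$, every $\Pi$ and every exact design,*

$$\mathrm{ESS}\le 4\overline v\,\mathcal I\le\mathcal I .$$

*In particular, if $\underline v>0$,*

$$\mathrm{ESS}\le(\overline v/\underline v)\cdot 2\,\mathbb E\|p-\pi\|^2-4\overline v\,\mathrm{MI}(p;D). \tag{3}$$

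When the stratum means of $p$ equal $\pi$, the quantity $2\|p-\pi\|^2$ is the effective sample size of the best design that knows $p$. The last term of (3) is thus a charge for having to learn $p$. For instance, if the treatments reveal which of $r$ equally likely first stages is correct, the charge is $4\overline v\log r$ perfectly compliant pairs.

The idea of the proof is that (2) turns the scores of an exact design into a probability distribution for the treatments. A design that was too strong would predict the treatments better than their true law $Q$ does.

### 4.2 A sequential design that attains the bound

Order the subjects in any fixed way and put $\widehat p_n=\mathbb E(p_n\mid D_1,\dots,D_{n-1})$. The *quota design* has three steps.

1. Cut $J$ into $L$ bins of equal length. Before reading any treatment, fix a quota $c_{s\ell}$ for bin $\ell$ in stratum $s$. The quotas of a stratum add up to its size.
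2. Put subject $n$ in the bin containing $\widehat p_n$. If that bin is full for the subject's stratum, use the nearest bin with room. Only then read $D_n$.
3. Give each subject the midpoint of the assigned bin, center within strata, and scale to unit length.

The centering and scaling depend only on the quotas. The design is therefore sequential with a fixed score list. If all centered scores are zero, use any fixed score vector instead.

Let $N_{s\ell}$ count the subjects of stratum $s$ whose $\widehat p_n$ lies in bin $\ell$. The expected overflow is $\Lambda=\mathbb E\sum_{s,\ell}(N_{s\ell}-c_{s\ell})_+$.

**Theorem 3 (Attaining the bound).** *Let $J\subset(0,1)$. The quota design is exact, and*

$$\sqrt{\mathrm{ESS}}\ge\sqrt{4\underline v\,\mathcal I}-|J|\sqrt{2N/L^2+8L\Lambda}. \tag{4}$$

*Suppose further that the subjects fall into sites of size at most $m$, whose first stages are independent under $\Pi$ and arbitrary within sites. Then $L$ and the quotas can be chosen so that*

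$$\sqrt{\mathrm{ESS}}\ge\sqrt{4\underline v\,\mathcal I}-8|J|\sqrt N\,(Sm/N)^{1/7}. \tag{5}$$

Consider a sequence of such studies in which $Sm/N\to0$, while $\underline v$ and $\mathcal I/(N|J|^2)$ stay bounded away from zero. By Theorems 2 and 3, the quota design achieves at least a fraction $\underline v/\overline v-o(1)$ of the largest effective sample size of any exact design. This fraction is $0.84$ for $J=[0.3,0.7]$. It tends to one as the IV becomes weak, that is, as $|J|\to0$. In that limit nonsequential designs have no advantage, despite Example 1.

**Remark 2.** With one stratum and identically distributed sites of fixed size, $\Pi$ need not be known. A vanishing fraction of the sites can be spent on estimating it; see Supplementary Material A.3.

## 5 Comparing exact and asymptotically valid designs

Theorem 2 depends on finite-sample validity. We now ask how much is gained by giving that up.

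Consider one stratum containing $K$ sites of $m$ subjects each. The sites might be physicians, judges or postal areas. Fix $\pi\in(0,1)$, put $v=\pi(1-\pi)$, and let

$$p_n=\pi+\theta_j\sqrt{v/m}\quad\text{for $n$ in site $j$},\qquad \theta_1,\dots,\theta_K\overset{\text{i.i.d.}}{\sim}G. \tag{6}$$

On this scale, differences between sites are comparable to the noise in their observed treatment rates. We assume that $G$ has mean zero, so a design that ignores the treatments has $\mathrm{ESS}=0$.

For fixed $m$, call a sequence of designs *asymptotically valid* if

$$\limsup_{K\to\infty}\ \sup P(T\ge z)\le1-\Phi(z)$$

for every $z>0$ and every $F$ with mean zero, variance one and finite third absolute moment. The supremum is over populations with error law $F$.

Let $e_{\rm ex}(m)$ be the supremum of $\limsup_{K}\mathrm{ESS}/(2vK)$ over sequences of exact designs. Define $e_{\rm as}(m)$ in the same way for asymptotically valid sequences.

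**Theorem 4 (Two sharp limits on strengthening).** *In model (6), let $G$ have mean zero, variance $\tau^2$, and bounded support containing infinitely many points. Let $\theta\sim G$ and $\xi\mid\theta\sim\mathcal N(\theta,1)$. Then*

$$\lim_{m\to\infty}e_{\rm ex}(m)=\tau^2-2\,\mathrm{MI}(\theta;\xi), \tag{7}$$

$$\lim_{m\to\infty}e_{\rm as}(m)=\tau^2-\inf_\psi\Big[\mathbb E\{\theta-\psi(\xi)\}^2+\mathbb E\,\psi'(\xi)^2\Big], \tag{8}$$

*where the infimum is over locally absolutely continuous $\psi$.*

An oracle achieves $\tau^2$. A designer handed a second, independent sample of the same size could achieve (8) with the term $\mathbb E\psi'(\xi)^2$ removed. That term is the cost of using the study's own treatments. The upper bound in (8) needs only $\|w\|\le1$, so inflating the standard error by a factor computed from the treatments does not avoid the cost.

The designs that approach (8) start from leave-one-out scores. Those scores let two subjects influence each other, which adds a covariance term to the variance of $T$. We add random perturbations that act in opposite directions on the two subjects. They cancel the covariance exactly, whatever the confounding.

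Table 1 evaluates the formulas at a normal $G$, where they have closed forms. It is for orientation only, since Theorem 4 assumes bounded support. "One split" discards the best fixed fraction of each site and scores the remaining subjects by the resulting posterior mean.

**Table 1.** Formulas for $\mathrm{ESS}/(2vK)$ at $G=\mathcal N(0,\tau^2)$.

| Oracle, $\tau^2$ | One split, $(\sqrt{1+\tau^2}-1)^2$ | Exact, $\tau^2-\log(1+\tau^2)$ | Asymptotic, $\tau^4/(2+\tau^2)$ | Second sample, $\tau^4/(1+\tau^2)$ |
|---|---|---|---|---|
| 0.25 | 0.014 | 0.027 | 0.028 | 0.050 |
| 1 | 0.172 | 0.307 | 0.333 | 0.500 |
| 4 | 1.53 | 2.39 | 2.67 | 3.20 |
| 16 | 9.75 | 13.17 | 14.22 | 15.06 |

In these cases the sequential design improves substantially on one split, and abandoning exactness gains at most about 12%.

## 6 Discussion: the implications and some practical advice

The effective sample size of a strengthened design has two parts: the strength present in the IV, and a charge for locating it. The charge is negligible when the first stage is strong and simple. It can consume most of the strength when compliance must be learned for many sites or subgroups.

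Investigators who want an ordinary exact analysis should not pick the match with the best observed first stage, although the harm may be slight when one candidate is clearly best. They can fix the score list beforehand and score each subject before reading that subject's treatment. No separate training sample is then needed when a working model for the first stage is available, and a poor working model costs only power. Scoring a patient by the physician's earlier prescriptions, as in Brookhart et al. (2006), has this sequential form.

The results have limits. The upper bounds cover unweighted pairs, but attainment uses general scores, and we have not found the best unweighted pair design. The bounds do not apply to methods that use the outcomes to build the instrument or to correct the variance. Heterogeneous effects and inexact matching lie outside our model. Finally, an exact design does nothing to protect against an invalid IV, so the warnings of Heng et al. (2019) about hidden bias still apply.

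---

## Supplementary Material A: Details on the Remarks and the Example

### A.1: Details on Remark 1

The proof in B.1 derives (2) whenever $(q_1(0),\dots,q_N(0))$ is a first stage in $(0,1)^N$ at which (S1) holds under all sufficiently weak confounding. The left side of (2) is a polynomial, so an open set of first stages suffices.

With distinct doses, take $p$ strictly monotone in the dose within strata. For small $t$, the probabilities $p_n+t_nh_n(e)$ used in B.1 are monotone in the dose for every $e$. They can therefore be generated without defiers.

Now suppose that subjects with equal covariates and doses must share one law, and that the design treats them symmetrically. The probability $P(T\le x)$ is multilinear in the $N$ subject laws and symmetric within tied groups. Give each member of a group the mixture $\sum_jt_jP_j/\sum_jt_j$ of arbitrary subject laws $P_j$, one for each member. Clearing denominators and comparing coefficients of $\prod_jt_j$ shows that (S2) on this smaller class implies (S2) in full.

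### A.2: Details on Example 1

Put $x_i=q_i(0)$. In (2), the factors for subjects 4 and 5 sum to one. When $i\in\{1,2,3\}$ is the control, its factor also sums to one, since its selection does not involve $d_i$. What remains is

$$\sum_{i=1}^3(1-x_{i+1})x_{i+2}+x_1x_2x_3+(1-x_1)(1-x_2)(1-x_3)=1 .$$

For a sequential design, fix its random numbers and follow its run while the treatments read among subjects 1, 2, 3 are zero. Name these subjects $a,b,c$ in the order in which they are processed. If $a$ is made the control, the control has $p=1$ when $p_a=1$. If $b$ is made the control, this happens when $p_b=1$. If neither is, it happens when $p_c=1$. So the control has $p=1$ with probability at least $1/3$.

### A.3: Details on Remark 2

Discard $\lceil\sqrt K\rceil$ of the $K$ sites, and let $\widehat Q$ be the empirical law of their treatment vectors. Run the quota design on the other sites. Use the conditional probabilities of $\widehat Q$, projected onto $J$, as predictions, and its rounded expected bin counts as quotas. Given the discarded sites, this design is sequential with a fixed score list.

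The true law of a site has full support on a finite set, and $\widehat Q$ converges to it. Hence the predictions converge uniformly, and $\Lambda=o_P(N)$ for fixed $L$. In B.4 this gives $e\le |J|\sqrt N/(2L)+o_P(\sqrt N)$. Since $e/\sqrt N$ is bounded, letting $L\to\infty$ slowly yields $\sqrt{\mathrm{ESS}}\ge\sqrt{4\underline v\mathcal I}-o(\sqrt N)$.

## Supplementary Material B: Proofs

### B.1: Proof of Theorem 1

Let $\mathcal S$ be the finite set consisting of zero and all possible scores. The left side of (2) is a polynomial in the variables $q_n(a)$, $a\in\mathcal S$, of degree at most one in each. It equals one on the unit cube if and only if it equals one at the vertices. Thus (S3) and (S4) are equivalent, and either implies (2) for all complex values of the variables. Clearly (S2) implies (S1).

**(S3) implies (S2).** Take any population and bounded complex functions $g_n(a,\cdot)$ with $\int g_n(a,e)\,dF(e)=1$ for every $a$. Put $q_n(a)=\mathbb E\{D_ng_n(a,\epsilon_n)\}$. Independence across subjects gives

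$$\mathbb E\prod_n g_n(w_n,\epsilon_n)=\sum_{d,w}W(w\mid d)\prod_n\mathrm{Ber}\{d_n;q_n(w_n)\}=1. \tag{9}$$

For normal $F$, take $g_n(a,e)=\exp(\mathrm i tae+t^2a^2/2)$. Since $\|w\|=1$, we obtain $\mathbb Ee^{\mathrm itT}=e^{-t^2/2}$.

**(S1) implies (S3).** Fix $p\in(0,1)^N$ and bounded functions $h_n$ with mean zero under $\mathcal N(0,1)$. For $t\in\mathbb R^N$ near zero, define a population by

$$P(D_n=1\mid\epsilon_n)=p_n+t_nh_n(\epsilon_n).$$

The probability $P(T\ge z)$ is affine in each $t_n$. At $t=0$ it equals $1-\Phi(z)$, because $w$ is then independent of $\epsilon$. Its average over the $2^N$ sign changes of $t$ also equals $1-\Phi(z)$. By (S1) no term of that average is larger, so the probability is constant near zero.

For nonempty $A\subseteq\{1,\dots,N\}$, the coefficient of $\prod_{n\in A}t_n$ therefore vanishes:

$$\sum_w\nu_A(w)\,\mathbb E\Big[\mathbf 1(w\cdot\epsilon\ge z)\prod_{n\in A}h_n(\epsilon_n)\Big]=0, \tag{10}$$

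where

$$\nu_A(w)=\sum_dW(w\mid d)\prod_{n\in A}(2d_n-1)\prod_{n\notin A}\mathrm{Ber}(d_n;p_n).$$

By approximation in $L^2$, (10) holds for $h_n=H_{k_n}$ with $k_n\ge1$. Here $H_k$ are the Hermite polynomials, defined by $e^{sx-s^2/2}=\sum_kH_k(x)s^k/k!$.

For a fixed unit vector $w$,

$$\mathbb E\big(e^{s\cdot\epsilon-\|s\|^2/2}\mid w\cdot\epsilon\big)=e^{(s\cdot w)(w\cdot\epsilon)-(s\cdot w)^2/2}.$$

Comparing coefficients gives

$$\mathbb E\Big\{\prod_{n\in A}H_{k_n}(\epsilon_n)\,\Big|\,w\cdot\epsilon\Big\}=H_k(w\cdot\epsilon)\prod_{n\in A}w_n^{k_n},\qquad k=\sum_{n\in A} k_n .$$

Also $\int_z^\infty H_k\phi=H_{k-1}(z)\phi(z)$, where $\phi$ is the normal density. This is not zero: $H_{k-1}$ is monic with integer coefficients, so its rational roots are integers. Hence (10) becomes

$$\sum_w\nu_A(w)\prod_{n\in A}w_n^{k_n}=0\qquad\text{for all }k_n\ge1.$$

Every function on $\mathcal S$ that vanishes at zero agrees there with a polynomial having no constant term. So $\sum_w\nu_A(w)\prod_{n\in A}r_n(w_n)=0$ whenever all $r_n(0)=0$.

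Given $q_n$ with $q_n(0)\in(0,1)$, take $p_n=q_n(0)$ and $r_n=q_n-p_n$. Then

$$\mathrm{Ber}\{d_n;q_n(w_n)\}=\mathrm{Ber}(d_n;p_n)+(2d_n-1)r_n(w_n).$$

Expand the product in (2). The term with $A=\emptyset$ equals one and the others vanish. Continuity covers $q_n(0)\in\{0,1\}$.

**Fixed score lists.** Let $\mathcal C$ index the classes of subjects sharing a stratum and a score. Class $c$ has a fixed size $n_c$. List its errors in random order as $\epsilon_{c1},\dots,\epsilon_{cn_c}$. For bounded positive functions $g_c$, equation (9) gives

$$\mathbb E\prod_{c\in\mathcal C}\prod_{j\le n_c}g_c(\epsilon_{cj})=\prod_{c\in\mathcal C}\Big(\int g_c\,dF\Big)^{n_c}.$$

Substitute $g_c=\sum_{j\le n_c}t_{cj}g_{cj}$, with $t_{cj}>0$ and $g_{cj}$ bounded and positive, and compare coefficients of $\prod_{c,j}t_{cj}$. By exchangeability within classes, the factor $\prod_cn_c!$ appears on both sides. Thus $\mathbb E\prod_{c,j}g_{cj}(\epsilon_{cj})=\prod_{c,j}\int g_{cj}\,dF$, which proves the last statement. ∎

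### B.2: Proof of Corollary 1

(i) In (2), let $q_k$ be the constant $d_k$ for $k\ne n$, and let $q_n$ be the indicator of a value $a$. This gives

$$P(w_n=a\mid D_n=1,D_{-n}=d_{-n})+P(w_n\ne a\mid D_n=0,D_{-n}=d_{-n})=1,$$

which is the assertion.

(ii) Let all $p_n=1/2$ and $\epsilon_n=D_n-1/2$. For an exact design, (9) with $g_n(a,e)=1+t_nae$ gives $\mathbb E(w_nw_k\epsilon_n\epsilon_k)=0$ for $n\ne k$. Hence $\mathbb E(w\cdot D)^2=\mathbb E(w\cdot\epsilon)^2=1/4$.

Each fixed candidate also has this mean. If the maximum over candidates has it too, all candidates give the same value of $(w\cdot d)^2$ for every $d$. Taking $d$ with one or two nonzero entries shows that they share the matrix $ww^{\mathsf T}$. They are then equal up to sign. ∎

### B.3: Proof of Theorem 2

Since $\mathrm{kl}(x\|y)=\int_y^x(x-t)\{t(1-t)\}^{-1}dt$, for $x,y\in J$ we have

$$2\underline v\,\mathrm{kl}(x\|y)\le(x-y)^2\le2\overline v\,\mathrm{kl}(x\|y). \tag{11}$$

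The left inequality is used only when $\underline v>0$.

Put $q_n(a)=\mathbb E(p_n\mid w_n=a)\in J$, choosing any value in $J$ if $a$ has probability zero. By Corollary 1(i), $w_n$ and $D_n$ are independent given $p$. Therefore $P(D_n=1\mid w_n)=q_n(w_n)$.

By (S3), $W(w\mid d)\prod_n\mathrm{Ber}\{d_n;q_n(w_n)\}$ is a probability distribution for $(d,w)$. The true distribution is $W(w\mid d)Q(d)$, and the divergence between them is nonnegative. Thus

$$\mathbb E\log Q(D)\ge\sum_n\mathbb E\log\mathrm{Ber}\{D_n;q_n(w_n)\}.$$

Subtracting $\mathbb E\log P_\pi(D)$ gives $\mathcal I\ge\sum_n\mathbb E\,\mathrm{kl}\{q_n(w_n)\|\pi_n\}$.

Because $w\cdot\pi=0$ and $\|w\|=1$, the Cauchy–Schwarz inequality and (11) give

$$\{\mathbb E(w\cdot p)\}^2=\Big[\mathbb E\sum_nw_n\{q_n(w_n)-\pi_n\}\Big]^2\le\sum_n\mathbb E\{q_n(w_n)-\pi_n\}^2\le2\overline v\,\mathcal I .$$

This is the first claim, as $\overline v\le1/4$. Inequality (3) follows by applying (11) to $\mathrm{kl}(p_n\|\pi_n)$. ∎

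### B.4: Proof of Theorem 3

The design is sequential and hence exact. Let $x_n$ be the midpoint of the bin assigned to subject $n$, and let $\bar x$ be the vector of stratum means of $x$. Both $\bar x$ and $\rho=\|x-\bar x\|$ are nonrandom. Put $e^2=\mathbb E\|\widehat p-x\|^2$.

We have $\widehat p_n=Q(D_n=1\mid D_1,\dots,D_{n-1})$, so the chain rule gives $\mathcal I=\sum_n\mathbb E\,\mathrm{kl}(\widehat p_n\|\pi_n)$. Among nonrandom vectors constant within strata, $\pi$ is closest to $\widehat p$ in mean square. With (11), this yields

$$\rho+e\ge(\mathbb E\|\widehat p-\bar x\|^2)^{1/2}\ge(\mathbb E\|\widehat p-\pi\|^2)^{1/2}\ge\sqrt{2\underline v\,\mathcal I}.$$

If $\rho>0$, then $w=(x-\bar x)/\rho$. The score $w_n$ depends only on earlier treatments, so

$$\mathbb E(w\cdot p)=\mathbb E(w\cdot\widehat p)=\rho+\mathbb E\{w\cdot(\widehat p-x)\}\ge\rho-e .$$

Hence $\sqrt{\mathrm{ESS}}\ge\sqrt{4\underline v\mathcal I}-2\sqrt2\,e$. If $\rho=0$, the right side is nonpositive and the inequality still holds.

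To bound $e$, call a subject *displaced* if it is not put in its own bin, meaning the bin containing $\widehat p_n$. Within stratum $s$, number the bins in the order in which they become full. A displaced subject goes to a bin with a higher number, so the first $k$ bins hold only subjects whose own bins are among them. The number of such subjects placed elsewhere is

$$\sum_{\ell\le k}(N_{s\ell}-c_{s\ell})\le\sum_\ell(N_{s\ell}-c_{s\ell})_+ .$$

This count includes every displaced subject whose own bin is $k$. Summing over $k$ and $s$, at most $L\Lambda$ subjects are displaced on average. Therefore $e^2\le|J|^2\{N/(4L^2)+L\Lambda\}$, which proves (4).

With independent sites, $\widehat p_n$ depends only on the site of $n$. So $N_{s\ell}$ is a sum of independent terms in $[0,m]$, and $\mathrm{Var}\,N_{s\ell}\le m\,\mathbb EN_{s\ell}$. Choose quotas within one of $\mathbb EN_{s\ell}$. The Cauchy–Schwarz inequality gives $\Lambda\le\sqrt{SLmN}+SL$.

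Put $\eta=Sm/N$. If $\eta\le1$, take $L=\lceil\eta^{-1/7}\rceil\le2\eta^{-1/7}$. Then

$$\frac{e^2}{N|J|^2}\le\frac1{4L^2}+L^{3/2}\eta^{1/2}+L^2\eta\le8\eta^{2/7},$$

which proves (5). If $\eta>1$, (5) is trivial because $4\underline v\mathcal I\le2N|J|^2$. ∎

### B.5: Proof of Theorem 4

Let $G$ be supported in $[-M,M]$. Take $m$ large enough that

$$J=[p_-,p_+]=[\pi-M\sqrt{v/m},\ \pi+M\sqrt{v/m}]\subset(0,1).$$

Put $\xi_j=(mv)^{-1/2}\sum_{n\in\text{site }j}(D_n-\pi)$. Relative to $\theta=0$, the log likelihood ratio of a site is

$$\xi_j\sqrt{mv}\,(\operatorname{logit}p-\operatorname{logit}\pi)-m\,\mathrm{kl}(\pi\|p)=\{\theta+o(1)\}\xi_j-\theta^2/2+o(1), \tag{12}$$

where the $o(1)$ terms are nonrandom and uniform over $|\theta|\le M$ as $m\to\infty$. Given $\theta_j$, the law of $\xi_j$ converges to $\mathcal N(\theta_j,1)$.

#### The limit (7)

Let $\ell_m$ be the likelihood ratio of a site averaged over $G$. Then $\mathcal I/K=\mathbb E_{P_\pi}(\ell_m\log\ell_m)$. By (12), under $P_\pi$ the variable $\ell_m$ converges in law to $\int e^{\theta y-\theta^2/2}dG(\theta)$ with $y\sim\mathcal N(0,1)$.

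Since $\mathbb E_{P_\pi}\ell_m^2\le(1+M^2/m)^m\le e^{M^2}$, the variables $\ell_m\log\ell_m$ are uniformly integrable. So $\mathcal I/K$ tends to the divergence of the law of $\xi$ from $\mathcal N(0,1)$, which is $\tau^2/2-\mathrm{MI}(\theta;\xi)$.

Theorems 2 and 3 place $e_{\rm ex}(m)$ between $2(\underline v/v)\mathcal I/K$ and $2(\overline v/v)\mathcal I/K$. Both $\underline v$ and $\overline v$ tend to $v$, which proves (7).

#### The upper bound in (8)

Write $\|\psi\|_*^2=\mathbb E\psi(\xi)^2+\mathbb E\psi'(\xi)^2$. Optimizing over the scale of $\psi$ shows that the right side of (8) equals

$$\mathcal A=\sup_{\|\psi\|_*\le1}[\mathbb E\{\theta\psi(\xi)\}]^2 .$$

For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm. We need one lemma about the limiting normal model.

**Lemma 1.** *Let $A=\alpha(\xi)+\theta\psi(\xi)$ be square integrable, with $\mathbb E(A\mid\theta)=0$. Then $\psi$ has a locally absolutely continuous version, and $\|A\|_2=\|\psi\|_*$.*

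*Proof.* Let $\mu(\xi)=\mathbb E(\theta\mid\xi)$. The posterior density of $\theta$ with respect to $G$ is at least $e^{-2M|\xi|-M^2/2}$. Hence $\mathrm{Var}(\theta\mid\xi)\ge\tau^2e^{-2M|\xi|-M^2/2}$. The density of $\xi$ at $x$ is at least $\phi(x)e^{-M|x|-M^2/2}$. Since

$$\|A\|_2^2=\mathbb E(\alpha+\mu\psi)^2+\mathbb E\{\psi^2\,\mathrm{Var}(\theta\mid\xi)\}<\infty,$$

we get $\int(\alpha^2+\psi^2)e^{-3M|x|}\phi\,dx<\infty$. By the Cauchy–Schwarz inequality,

$$\int(|\alpha|+|\psi|)e^{c|x|}\phi\,dx<\infty\quad\text{for every }c. \tag{13}$$

The function $s\mapsto\int(\alpha+s\psi)e^{sx}\phi\,dx$ is therefore entire. It vanishes on the support of $G$, which has an accumulation point, so it vanishes everywhere. Taking $s$ imaginary and using uniqueness of Fourier transforms gives $(\psi\phi)'=\alpha\phi$ in the sense of distributions. So $\psi$ has a locally absolutely continuous version, and

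$$A=\psi'(\xi)-(\xi-\theta)\psi(\xi).$$

Fix $\theta$ with $\mathbb E(A^2\mid\theta)<\infty$, and put $c_k=\mathbb E\{\psi(\xi)H_k(\xi-\theta)\mid\theta\}$. Integration by parts, justified by (13), shows that the corresponding coefficients of $\psi'$ and $A$ are $c_{k+1}$ and $-kc_{k-1}$. Parseval's identity gives

$$\mathbb E(A^2\mid\theta)=\sum_{k\ge0}\frac{(k+1)c_k^2}{k!}=\sum_{k\ge0}\frac{c_k^2}{k!}+\sum_{k\ge0}\frac{c_{k+1}^2}{k!}.$$

A function with the integrability in (13) is determined by its Hermite coefficients. The last two sums are thus $\mathbb E(\psi^2\mid\theta)$ and $\mathbb E(\psi'^2\mid\theta)$. Averaging over $\theta$ proves the lemma. ∎

Now fix $m$ and an asymptotically valid sequence of designs.

**Step 1: validity controls the first-stage noise.** Put

$$U=w\cdot(D-p)/\sqrt v,\qquad \lambda=\min\{\pi/p_+,\ (1-\pi)/(1-p_-)\}.$$

Note that $\lambda\to1$ as $m\to\infty$. For $p\in J^N$, let $B_n$ be binary with

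$$P(B_n=1\mid D_n)=\pi+\lambda(D_n-p_n),$$

and set $\epsilon_n=(B_n-\pi)/\sqrt v$. Each $B_n$ is Bernoulli$(\pi)$, so this is a population whose error law does not depend on $p$.

Given $(D,w)$, the pivot $T$ has mean $\lambda U$ and variance at most $1/(4v)$. By Chebyshev's inequality, it lies within $c_0=(2v)^{-1/2}$ of $\lambda U$ with conditional probability at least $1/2$. Applying asymptotic validity to $\epsilon$ and to $-\epsilon$ gives, for every $z>0$,

$$\limsup_{K\to\infty}\ \sup_{p\in J^N}P_p\{|U|\ge(z+c_0)/\lambda\}\le4\{1-\Phi(z)\}\le2e^{-z^2/2}. \tag{14}$$

**Step 2: a change of measure that the design cannot see.** Let $P$ be the joint law of $(\theta_1,\dots,\theta_K,D,w)$ under (6). In this step, $(\theta,\xi)$ refers to one site of size $m$, and $\mu(\xi)=\mathbb E(\theta\mid\xi)$.

Put $\omega_j=m^{-1/2}\sum_{n\in\text{site }j}w_n$. Then $\sum_j\omega_j^2\le1$, and

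$$w\cdot p=\sqrt v\sum_j\omega_j\theta_j,\qquad U=w\cdot D/\sqrt v-\sum_j\omega_j\theta_j .$$

Choose bounded functions $b(\theta,\xi)$ and $g(\theta)$ with $\mathbb E(b\mid\xi)=0$ and $\mathbb Eg=0$. Put $u(\xi)=\mathbb E(\theta b\mid\xi)$ and $\Delta=\|b-g\|_2$. We claim that

$$\limsup_{K\to\infty}\sqrt{\mathrm{ESS}/(2vK)}\le\Delta/\lambda+\|\mu-u\|_2 . \tag{15}$$

For $h>0$, let $t=h/\sqrt K$. For large $K$, define probability laws by

$$\frac{dP_1}{dP}=\prod_j\{1+tb(\theta_j,\xi_j)\},\qquad \frac{dP_2}{dP}=\prod_j\{1+tg(\theta_j)\}.$$

The law $P_2$ changes only the distribution of the first stage. So the tail bound (14) holds under both $P$ and $P_2$.

Under $P$, the $\theta_j$ are independent given $(D,w)$, with means $\mu(\xi_j)$. Under $P_1$, the law of $(D,w)$ is the same as under $P$. The $\theta_j$ remain conditionally independent, but their means are $\mu(\xi_j)+tu(\xi_j)$.

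For $r>1$, Taylor expansion gives

$$\mathbb E_{P_2}\Big(\frac{dP_1}{dP_2}\Big)^r=\Big\{1+\frac{r(r-1)}2t^2\Delta^2+O(t^3)\Big\}^K\longrightarrow e^{r(r-1)h^2\Delta^2/2}.$$

Fix $\Delta'>\Delta$, and choose $r>1$ with $r\Delta^2<\Delta'^2$. Hölder's inequality and (14) with $z=h\Delta'$ yield

$$\limsup_{K\to\infty}P_1\{|U|\ge(h\Delta'+c_0)/\lambda\}\le2\exp\Big\{-\frac{r-1}{2r}h^2(\Delta'^2-r\Delta^2)\Big\}. \tag{16}$$

Consider the following two functions of $(D,w)$:

$$Y=\frac{w\cdot D}{\sqrt v}-\sum_j\omega_j\mu(\xi_j),\qquad V=\frac1{\sqrt K}\sum_j\omega_ju(\xi_j).$$

Given $(D,w)$, the mean of $U$ is $Y$ under $P$ and $Y-hV$ under $P_1$. Its conditional variance is at most $M^2$ under both laws, and $(Y,V)$ has the same law under both. By (14), (16) and Chebyshev's inequality, each of the events

$$|Y|\ge2\sqrt h,\qquad |Y-hV|\ge(h\Delta'+c_0)/\lambda+\sqrt h$$

has a $P$-probability whose upper limit in $K$ tends to zero as $h\to\infty$.

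Outside these events, $|V|\le\Delta'/\lambda+c_0/(\lambda h)+3/\sqrt h$. Since $V$ does not depend on $h$ or $\Delta'$, it follows that $P(|V|>\Delta/\lambda+\eta)\to0$ for every $\eta>0$. As $|V|\le\sup|u|$, we obtain $\limsup_K\mathbb E|V|\le\Delta/\lambda$. Finally,

$$\Big|\frac{\mathbb E(w\cdot p)}{\sqrt{vK}}-\mathbb EV\Big|=\frac1{\sqrt K}\Big|\mathbb E\sum_j\omega_j(\mu-u)(\xi_j)\Big|\le\|\mu-u\|_2 .$$

This proves (15).

**Step 3: passage to the normal model.** Apply (15) with $b=\widetilde b-\mathbb E(\widetilde b\mid\xi)$, where $\widetilde b$ is a fixed bounded continuous function. By (12), the posterior of $\theta$ converges in total variation to the normal-model posterior, uniformly for $\xi$ in compact sets. Given $\theta$, the law of $\xi$ converges to $\mathcal N(\theta,1)$.

All functions involved are bounded, so both norms in (15) converge to their normal-model values. Hence

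$$\limsup_{m\to\infty}\sqrt{e_{\rm as}(m)}\le\|b-g\|_2+\|\mu-\mathbb E(\theta b\mid\xi)\|_2 , \tag{17}$$

with everything on the right now computed in the normal model. The right side is continuous in $L^2$. So (17) holds for all square integrable $b$ and $g$ with $\mathbb E(b\mid\xi)=0$ and $\mathbb Eg=0$.

**Step 4: duality.** In $L^2(\theta,\xi)$, let

$$\mathcal B=\{b:\mathbb E(b\mid\xi)=\mathbb E(\theta b\mid\xi)=0\},$$

and let $\mathcal G$ consist of the functions of $\theta$ alone. Linear regression on $\theta$, conditionally on $\xi$, leaves a residual in $\mathcal B$. So every element of $\mathcal B^\perp$ has the form $\alpha(\xi)+\theta\psi(\xi)$. Lemma 1 therefore applies to every $A\in(\mathcal B+\mathcal G)^\perp$.

Fix $c>0$ and put

$$u=\mu\,\mathbf 1(|\xi|\le c),\qquad b_0=\frac{(\theta-\mu)u}{\mathrm{Var}(\theta\mid\xi)} .$$

The function $b_0$ is bounded. Every $b\in b_0+\mathcal B$ satisfies $\mathbb E(b\mid\xi)=0$ and $\mathbb E(\theta b\mid\xi)=u$. Since such $b$ has mean zero, requiring $\mathbb Eg=0$ does not change the infimum below. By the projection theorem,

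$$\inf_{b\in b_0+\mathcal B,\ g\in\mathcal G}\|b-g\|_2=\sup\big\{\mathbb E(b_0A):A\in(\mathcal B+\mathcal G)^\perp,\ \|A\|_2\le1\big\}.$$

For such $A$, Lemma 1 gives $\|\psi\|_*\le1$, and

$$\mathbb E(b_0A)=\mathbb E(u\psi)\le\mathbb E(\theta\psi)+\|\mu-u\|_2\le\sqrt{\mathcal A}+\|\mu-u\|_2 .$$

So (17) gives $\limsup_m\sqrt{e_{\rm as}(m)}\le\sqrt{\mathcal A}+2\|\mu-u\|_2$. Letting $c\to\infty$ proves the upper bound.

#### The lower bound in (8)

The density of $\xi$ is positive and continuous. By truncation and mollification, smooth functions with compact support are dense for $\|\cdot\|_*$. Fix such a function $\psi$ and a number $\eta>0$.

Within a site, put $\delta=(mv)^{-1/2}$. Let $\xi_{-i}$ be the sum of $\delta(D_l-\pi)$ over $l\ne i$, and let $\xi_{-ik}$ be the same sum over $l\ne i,k$. Define

$$\Delta_{ik}=\psi\{\xi_{-ik}+\delta(1-\pi)\}-\psi(\xi_{-ik}-\delta\pi).$$

This quantity is symmetric in $i,k$ and involves neither $D_i$ nor $D_k$.

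Draw independent random signs $\zeta_i$ and $\zeta_{ik}$ for $i<k$, and set $\zeta_{ki}=-\zeta_{ik}$. Give subject $i$ the raw score

$$x_i=\psi(\xi_{-i})+\sum_{k\ne i}\zeta_{ik}\Delta_{ik}(D_k-\pi)+\eta\zeta_i ,$$

where the sum runs over the subject's site. The design is $w=(x-\bar x)/\|x-\bar x\|$, with $\bar x$ the mean over all subjects. If the denominator is zero, use any fixed score vector.

**Validity.** Take any population with an error law $F$ as in Section 5, and let $c=\mathbb E\bar x$. The score $x_i$ is independent of $(D_i,\epsilon_i)$. Hence $(x_i-c)\epsilon_i$ has mean zero and variance $\mathbb E(x_i-c)^2\ge\eta^2$.

For $i\ne k$ in one site, averaging over the signs gives

$$\mathbb E\{(x_i-c)(x_k-c)\mid D\}=\{\psi(\xi_{-i})-c\}\{\psi(\xi_{-k})-c\}-\Delta_{ik}^2(D_i-\pi)(D_k-\pi).$$

Hold the other treatments fixed. Then $\psi(\xi_{-i})$ is affine in $D_k$ and $\psi(\xi_{-k})$ is affine in $D_i$, each with slope $\Delta_{ik}$. The coefficient of $D_iD_k$ on the right is therefore zero. Each remaining term omits $D_i$ or $D_k$, so its product with $\epsilon_i\epsilon_k$ has mean zero.

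It follows that $\sum_n(x_n-c)\epsilon_n$ has mean zero and variance exactly

$$s_K^2=\sum_n\mathbb E(x_n-c)^2\ge Km\eta^2 .$$

It is a sum of $K$ independent site totals. For fixed $m$ and $F$, their third absolute moments are bounded uniformly over populations. By the Berry–Esseen theorem, the sum divided by $s_K$ converges to $\mathcal N(0,1)$ uniformly.

Chebyshev's inequality gives, also uniformly,

$$(\bar x-c)\sum_n\epsilon_n=O_P(1),\qquad \|x-\bar x\|^2=s_K^2+O_P(\sqrt K).$$

Thus $T$ converges to $\mathcal N(0,1)$ uniformly over populations, and the sequence is asymptotically valid.

**Strength.** Under (6), the law of large numbers and bounded convergence give, as $K\to\infty$,

$$\frac{\mathrm{ESS}}{2vK}\longrightarrow\frac{\{\mathbb E(\theta x_1)\}^2}{\mathrm{Var}(x_1)}\ge\frac{[\mathbb E\{\theta\psi(\xi_{-1})\}]^2}{\mathbb E\psi(\xi_{-1})^2+(m-1)\mathbb E\{\Delta_{12}^2(D_2-\pi)^2\}+\eta^2}.$$

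We have $\Delta_{12}=\delta\psi'(\xi_{-12})+O(\delta^2)$. Given $\theta$, it is independent of $D_2$, and $(m-1)\delta^2\,\mathbb E\{(D_2-\pi)^2\mid\theta\}\to1$ uniformly in $\theta$. Letting $m\to\infty$ therefore gives

$$\liminf_{m\to\infty}e_{\rm as}(m)\ge\frac{[\mathbb E\{\theta\psi(\xi)\}]^2}{\|\psi\|_*^2+\eta^2}.$$

Letting $\eta\to0$ and taking the supremum over $\psi$ yields $\liminf_me_{\rm as}(m)\ge\mathcal A$. This completes the proof of (8). ∎
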